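# Learning Practical Policies across Implementation Prices: A Sharp Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner chooses a treatment rule to maximize welfare net of measurement and complexity costs. In the oracle inequality of Zhou, Gechter, and Samii (2022), competing with the $k$th policy class adds $\sqrt{k/n}$ to regret. Related bounds improve the dependence on $k$ but remain of order $n^{-1/2}$. We give a single procedure whose remainder in an experiment is $O(\sqrt{\log(1+k)/n})$ at every price of complexity, and $O(k/(\delta n))$ on average over every price interval of length $\delta$. The bounds hold in finite samples, uniformly over populations, and without a margin condition. We extend them to any box of measurement and complexity prices and prove matching lower bounds. As applications, we find the minimax price-averaged regret of categorical and linear eligibility rules up to universal constants.

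Keywords: *Statistical decisions, Implementation costs, Oracle inequalities, Minimax regret, Smoothed analysis*

## 1 Introduction

We study how much a planner loses by using data to decide how elaborate a targeting rule should be. Zhou, Gechter, and Samii (2022), henceforth ZGS, charge a price for each covariate a rule measures and for each unit of its complexity. Write $U$ for welfare net of these charges. For nested classes and a fixed measurement plan, their Theorem 5.1 bounds expected regret by

$$
\inf_k\Big\{U(\pi^*)-U(\pi_k^*)+E[C_n(k)]+\sqrt{k/n}\Big\}+O(n^{-1/2}). \tag{1}
$$

Here $\pi_k^*$ is the best rule in class $k$ and $C_n(k)$ is a penalty for overfitting. The last two terms are the cost of having to select a class, which we call the *remainder*. It does not depend on the prices.

Prices nevertheless govern how hard selection is. Selection is difficult when several classes are nearly tied, and classes that use different amounts of a priced input are nearly tied only over a narrow range of prices. A range is also what an analyst often has: ZGS can only place the complexity price for Mexico's PROGRESA program between 0.002 and 0.645 pesos. We therefore evaluate regret both at each price and on average over a range of prices. The population may be least favorable for the sample size and the range, but it stays the same as the price varies.

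Our main result is one oracle inequality that covers both criteria, with a remainder of optimal order. The table gives three consequences for experiments. In its last two rows, each measurement price varies independently within a factor of two, as specified in section 6.

| Quantity | At one price | Averaged over prices |
|---|---|---|
| Remainder for class $k$, interval of length $\delta$ | $\sqrt{\log(1+k)/n}$ | at most $k/(\delta n)$ |
| Minimax regret, categorical rules on $p$ indicators | $\sqrt{p/n}$ | $\min\{p^2/n,\ (p/n)^{2/3}\}$ |
| Minimax regret, linear rules on $s$ of $p$ covariates | $\sqrt{(s/n)\log(2+p/s)}$ | $\sqrt{(s/n)\log(2+p/\sqrt{sn})}$ |

These results add to the literature on treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Inequality (1) descends from Mbakop and Tabord-Meehan (2021) and from Bartlett, Boucheron, and Lugosi (2002), who obtain a $\sqrt{\log k/n}$ remainder in classification. Ai, Wu, and Zhang (2026) allow nonlinear welfare and replace the penalty by the actual estimation error, with a remainder of order $(1+\log k)/\sqrt n$. Our bound at a single price is thus of a known form. The advance is the last column of the table, since all these earlier remainders stay at order $n^{-1/2}$ after averaging.

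Faster rates are available under margin conditions (Kitagawa and Tetenov, 2018), at a fixed population (Luedtke and Chambaz, 2017), and locally around problems with a unique optimizer (Yang and Yuan, 2026). Our rates need none of these restrictions.

We also draw on smoothed analysis (Spielman and Teng, 2004). That random linear costs separate the best solution from the rest is the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987; Klivans and Spielman, 2001; Beier and Vöcking, 2006). Röglin and Teng (2009) extend it to several near-optimal solutions. That averaging over a cost can square a decision error is familiar from scoring rules (Schervish, 1989). To get the optimal dependence on the number of classes and covariates, we combine these ideas with a counting argument of Pajor (1985) and Mendelson and Vershynin (2003), and with a selection rule that adapts to the number of near ties.

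Sections 2 and 3 describe the data and the costs. Section 4 gives the procedure and section 5 its theory. Section 6 treats two policy classes, and proofs are in the appendix.

## 2 Setting

We observe $n\ge3$ independent copies of $(X,D,Y)$, with covariates $X\in\mathbb X$, treatment $D\in\{0,1\}$, and outcome $Y=Y(D)$. Potential outcomes are integrable.

**Assumption 1** *(Unconfoundedness)* $(Y(1),Y(0))\perp\!\!\!\perp D\mid X$.

Let $m(x,d)=E[Y(d)\mid X=x]$, $\tau(x)=m(x,1)-m(x,0)$, and $e(x)=P(D=1\mid X=x)$. A rule $\pi:\mathbb X\to\{0,1\}$ has welfare $W(\pi)=E[\pi(X)\tau(X)]$.

Split the sample into two validation folds $I_1,I_2$ of size $n_0$ each and a training fold $I_0$. Any split is allowed, and rates are quoted for $n_0=\lfloor n/3\rfloor$. With $\hat m$ and $\hat e$ fitted on $I_0$, the doubly robust score is

$$
\hat\Gamma=\hat m(X,1)-\hat m(X,0)+\frac{D-\hat e(X)}{\hat e(X)(1-\hat e(X))}\big(Y-\hat m(X,D)\big).
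$$

Write $E_0$ for expectation given the training fold.

**Assumption 2** *(Sub-Gaussian scores) There is a known $v>0$ such that, almost surely, for every $f:\mathbb X\to[-1,1]$ and every real $z$,*

$$
E_0\exp\big\{z\big(f(X)\hat\Gamma-E_0[f(X)\hat\Gamma]\big)\big\}\le\exp(z^2v^2/2).
$$

This is the counterpart of the sub-Gaussian condition that ZGS use to justify their penalties. Suppose $|m|,|\hat m|\le M$, $\hat e\in[\eta,1-\eta]$, and $Y-m(X,D)$ is conditionally sub-Gaussian with variance proxy $M^2$. Then Hoeffding's lemma gives assumption 2 with $v^2=10M^2/\eta^2$.

We measure noise and first-stage bias by

$$
\sigma=v/\sqrt{n_0},\qquad b=E_0\big|E_0[\hat\Gamma\mid X]-\tau(X)\big|.
$$

With a known propensity score, $b=0$. If $\hat e\in[\eta,1-\eta]$, the usual doubly robust calculation gives $b\le\eta^{-1}\|\hat e-e\|_2\sum_d\|\hat m(\cdot,d)-m(\cdot,d)\|_2$. Throughout, $c$ and $C$ denote positive universal constants, and all rules and procedures are measurable.

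## 3 Policy Choice with Implementation Prices

An *option* is a vector $a=(a_0,a_1,\dots,a_p)$. Its complexity is an integer $1\le a_0\le K$, where $K$ may be infinite. For $j\ge1$, $a_j\in\{0,1\}$ records whether costly covariate $j$ is measured, and $S=\{j\ge1:a_j=1\}$ is the option's *plan*. Covariates that are free, or that every option measures, are not counted in $p$.

The *menu* $\mathcal A$ is any set of options with at least one at each complexity level. Option $a$ offers a class $\Pi_a$ of rules that use no costly covariate outside its plan. The classes need not be nested. As in ZGS, who build on Lakkaraju and Rudin (2017), the planner's utility and its optimal value are

$$
U_\theta(a,\pi)=W(\pi)-\theta\cdot a,\qquad U_\theta^*=\sup_{a\in\mathcal A}\ \sup_{\pi\in\Pi_a}U_\theta(a,\pi).
$$

In their notation, the prices are $\theta_0=\lambda_3>0$ and $\theta_j=\lambda_2c_j\ge0$.

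**Example 3.1** *Nested classes.* Take $p=0$ and $\Pi_1\subset\Pi_2\subset\cdots$. This is the setting of (1).

**Example 3.2** *Categorical eligibility.* Covariates are binary, and plan $S$ offers the single rule $1\{\sum_{j\in S}x^{(j)}>0\}$. A person qualifies by meeting any listed criterion.

**Example 3.3** *Linear rules.* Here $\mathbb X=\mathbb R^p$, and plan $S$ offers all rules $1\{\beta_0+\sum_{j\in S}\beta_jx^{(j)}>0\}$.

In the last two examples we set $K=1$, since a fixed charge per term can be included in $\theta_j$.

We describe a range of prices by a distribution $\nu$ with independent coordinates and *spreads* $\delta_0,\dots,\delta_p\ge0$. If $\delta_j>0$, then $\theta_j$ has a density bounded by $1/\delta_j$. If $\delta_j=0$, its distribution is unrestricted. The leading case is the uniform distribution on a box with side lengths $\delta_j$, which includes a single price. Prices are independent of the sample.

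## 4 Algorithm

List the options in any fixed order of nondecreasing complexity. The procedure uses the price $\theta$ at which a recommendation is wanted. It does not use $\nu$.

**Algorithm 1: Selection by Binning and Replication**

1. On $I_0$, fit $\hat m$, $\hat e$, and a candidate $\hat\pi_a\in\Pi_a$ for each option, by any method that does not use $\theta$.
2. Compute $x_a=n_0^{-1}\sum_{i\in I_1}\hat\pi_a(X_i)\hat\Gamma_i-\theta\cdot a$. Compute $y_a$ in the same way on $I_2$.
3. Divide the real line into bins $[j\sigma,(j+1)\sigma)$, $j\in\mathbb Z$. Among the options whose $x_a$ lie in a given bin, make the earliest on the list a *finalist*.
4. Return the finalist $\hat a$ that maximizes $\phi_a=y_a-|x_a-y_a|$, together with $\hat\pi_{\hat a}$.

The maximum exists even for an infinite menu, because $\phi_a\le x_a\to-\infty$ along the list.

Step 3 prefers the simplest of several indistinguishable options, in the spirit of Lepskii (1991). Step 4 charges a finalist for the part of its estimated value that fails to replicate. No penalty grows with $k$, so a complex option that is clearly best is not handicapped.

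## 5 Theory

The regret of candidate $a$ is $\operatorname{Reg}_\theta(a)=U_\theta^*-U_\theta(a,\hat\pi_a)$. It decomposes as

$$
\operatorname{Reg}_\theta(a)=\underbrace{U^*_\theta-\sup_{\pi\in\Pi_a}U_\theta(a,\pi)}_{\text{approximation error and cost difference}}+\underbrace{\sup_{\pi\in\Pi_a}W(\pi)-W(\hat\pi_a)}_{\text{estimation error}}.
$$

Let $\mathcal A_k$ be the set of options of complexity at most $k$. Let $s_k$ be the size of the largest plan in $\mathcal A_k$, or 1 if all plans are empty. Put $q_j(t)=\min\{1,t/\delta_j\}$, read as 1 when $\delta_j=0$, and $Q(t)=\sum_{j=1}^pq_j(t)$. Define

$$
h_k(t)=s_k\log\Big(1+\frac{Q(t)}{s_k}\Big)+\log\big(1+\min\{k,K-1\}\,q_0(t)\big),
$$

$$
r_k(\sigma)=\sup_{0<t\le\sigma}\min\{t\,h_k(t),\ \sigma^2/t\}.
$$

The function $h_k(t)$ controls the logarithm of the average number of options within $t$ of the best in $\mathcal A_k$, whatever the population. The rate $r_k$ balances that number against the noise.

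**Theorem 5.1** *Under assumptions 1 and 2, for every price distribution $\nu$ as in section 3, Algorithm 1 satisfies*

$$
\int E[\operatorname{Reg}_\theta(\hat a)]\,d\nu\le\inf_k\Big\{\int E\Big[\min_{a\in\mathcal A_k}\operatorname{Reg}_\theta(a)\Big]d\nu+C\,r_k(\sigma)+C\,E\big[b\min\{1,h_k(b)\}\big]\Big\}. \tag{2}
$$

*The last term is zero when $b=0$. If $\operatorname{pos}(a)$ is the position of $a$ on the list, then at every $\theta$ we also have*

$$
E[\operatorname{Reg}_\theta(\hat a)]\le\inf_a\Big\{E[\operatorname{Reg}_\theta(a)]+6\sigma\sqrt{\log\operatorname{pos}(a)}\Big\}+16(\sigma+E[b]). \tag{3}
$$

The proof is in appendices A.1–A.3.

The oracle in (2) has leading constant one and may choose a different option at each price. If all spreads are positive, then $h_k(t)\le\Lambda_kt$ with $\Lambda_k=k/\delta_0+\sum_{j\ge1}1/\delta_j$, and so

$$
r_k(\sigma)\le\min\big\{\Lambda_k\sigma^2,\ \Lambda_k^{1/3}\sigma^{4/3}\big\}.
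$$

The remainder is then of order $\min\{\Lambda_k/n,\ \Lambda_k^{1/3}n^{-2/3}\}$ or smaller, even when all $2^p$ plans compete. Setting $p=0$ gives the direct comparison with ZGS.

**Corollary 1** *In example 3.1, including the case of infinitely many classes, the last two terms in the braces of (2) are together at most*

$$
C\min\Big\{\sigma\sqrt{\log(1+k)},\ \frac{k\sigma^2}{\delta_0}\Big\}+C\,E\min\Big\{b,\ \frac{kb^2}{\delta_0}\Big\}.
$$

On any fixed interval of complexity prices, the term $\sqrt{k/n}$ in (1) is therefore replaced by its square. The effect of first-stage bias on selection is squared as well.

To compare the other terms, let $\hat\pi_k$ maximize empirical welfare $W_n$ on the training fold. For any $\pi\in\Pi_k$,

$$
W(\pi)-W(\hat\pi_k)\le[W(\pi)-W_n(\pi)]+[W_n(\hat\pi_k)-W(\hat\pi_k)-C_n(k)]+C_n(k).
$$

The first bracket has mean zero when $W_n$ is unbiased, as the proof of (1) takes it to be. The second has mean at most $O(n^{-1/2})$ for every penalty satisfying ZGS's assumption 2. Hence (3) implies (1) for all such penalties at once, with $\log k$ in place of $k$, up to the constants in the remainder and the size of the training fold.

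We next show that $r_k$ cannot be improved. Let $\mathcal P_0$ be the set of experiments in which $D$ is an independent fair coin and $|Y(0)|,|Y(1)|\le1$. Define

$$
R_n(\nu)=\inf_{(\hat a,\hat\pi)}\ \sup_{P\in\mathcal P_0}\int E\big[U_\theta^*-U_\theta(\hat a,\hat\pi)\big]\,d\nu.
$$

The infimum is over all procedures, possibly randomized, that see the sample, $\theta$, and $\nu$.

**Theorem 5.2** *Let $\nu$ be uniform on $\prod_j[\underline\theta_j,\underline\theta_j+\delta_j]$, where any $\delta_j$ may be zero. Then*

$$
R_n(\nu)\ge c\min\{1,\ r_K(n^{-1/2})\}
$$

*in each of the following problems.*

*(i) Measurement. $K=1$, $\{0,1\}^p\subseteq\mathbb X\subseteq\mathbb R^p$, and the menu consists of all plans of size at most $s$, where $1\le s\le p$. The class for plan $S$ contains $1\{\sum_{j\in S}x^{(j)}>0\}$. Prices satisfy $s(\underline\theta_j+\delta_j)\le1/4$ for $j\ge1$.*

*(ii) Complexity. $p=0$, $2\le K<\infty$, $\mathbb X=\{0,1\}^K$, and $\Pi_k$ consists of the rule $x\mapsto x^{(k)}$. Prices satisfy $K(\underline\theta_0+\delta_0)\le1/4$.*

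The proof is in appendix A.4.

The price conditions say that every option is affordable on the scale of the outcome. In (ii), and in (i) with categorical rules, the oracle term of (2) vanishes at $k=K$. The lower bound thus applies to the remainder itself. When both kinds of cost are present, $r_K$ is at most the sum of the rates in (i) and (ii), so one of these two submenus already forces its order.

Taking all spreads to be zero shows that no procedure has a remainder of $o(n^{-1/2})$ at a given price uniformly over populations. Some averaging is necessary for a uniform fast rate.

## 6 Application

We now determine the order of the entire minimax regret in examples 3.2 and 3.3, with the menu and prices of Theorem 5.2(i). Algorithm 1 attains the rates with $\hat m=0$, $\hat e=1/2$, and $v=2$. The symbol $\asymp$ means equality up to universal constants. Both corollaries are proved in appendix A.5.

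### 6.1 Categorical Eligibility

**Corollary 2** *For categorical rules, $R_n(\nu)\asymp\min\{1,r_1(n^{-1/2})\}$. In particular, let $s=p\le n$. At any single price, $R_n\asymp\sqrt{p/n}$. If measurement prices are uniform on $[1/(8p),1/(4p)]^p$, then*

$$
R_n(\nu)\asymp\min\big\{p^2/n,\ (p/n)^{2/3}\big\}.
$$

The gain is polynomial, and the rate changes form at $p\asymp n^{1/4}$.

### 6.2 Linear Rules

**Corollary 3** *For linear rules with $s\le n$,*

$$
R_n(\nu)\asymp\min\Big\{1,\ \sqrt{\frac sn\log\Big(2+\frac{Q(1/\sqrt{sn})}{s}\Big)}\Big\}.
$$

At a single price the logarithm is $\log(2+p/s)$, the familiar cost of searching over subsets. If measurement prices are uniform on $[1/(8s),1/(4s)]^p$, it has order $\log(2+p/\sqrt{sn})$. The planner can then search among $\sqrt{sn}$ covariates at the same average rate, $\sqrt{s/n}$, as if the right $s$ were known.

## 7 Conclusion

Implementation prices limit how often policy classes can be nearly tied. We used this to reduce the remainder in the oracle inequality for practical policies from order $n^{-1/2}$ to order $n^{-1}$ on average over prices, and we found its optimal dependence on the menu and the price range. The same procedure retains the optimal order at each individual price.

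The improvement concerns selection among options. Estimation error within a rich class remains and can dominate, as it does for linear rules. Our lower bounds are for experiments, and we do not claim that the bias term or the constants are optimal. The algorithm also evaluates every option, which is expensive for large menus.

## A Appendix

The functions $q_j$, $Q$, and $h_k$ are nonnegative, nondecreasing, bounded, and concave on $(0,\infty)$. Multiplying the argument by $\alpha\ge1$ therefore multiplies each by at most $\alpha$. It follows that $r_k(\alpha\sigma)\le\alpha^2r_k(\sigma)$.

In A.1–A.3 we condition on the training fold and write $u_a=W(\hat\pi_a)-\theta\cdot a$. The numbers $W(\hat\pi_a)$ do not depend on $\theta$. For a finite nonempty set of options $\mathcal B$ and $t>0$, let

$$
Z_{\mathcal B}(t)=\sum_{a\in\mathcal B}\exp\{-(\max_{\mathcal B}u-u_a)/t\}.
$$

### A.1 Counting near ties

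**Lemma A.1** *Suppose the options in $\mathcal B$ have complexities among $k$ consecutive integers and plans of size at most $s$. Then*

$$
\int Z_{\mathcal B}(t)\,d\nu\le\big(1+(k-1)q_0(2t)\big)\sum_{J\subseteq\{1,\dots,p\},\,|J|\le s}\ \prod_{j\in J}q_j(2t).
$$

*In particular, $\int Z_{\mathcal A_k}(t)\,d\nu\le\exp(6h_k(t))$.*

*Proof.* A *cut* is a set $J\subseteq\{0,\dots,p\}$ with half-integer thresholds $(z_j)_{j\in J}$. A set of options *shatters* the cut if its members realize every pattern of signs of $(a_j-z_j)_{j\in J}$. Every nonempty set shatters the empty cut.

A finite set $\mathcal N$ shatters at least $|\mathcal N|$ cuts. This is the argument of Pajor (1985) and Mendelson and Vershynin (2003), which we repeat. If $|\mathcal N|\ge2$, split $\mathcal N$ into two nonempty parts at a half-integer $z$ in some coordinate $j$. Any cut shattered by a part is shattered by $\mathcal N$. A cut shattered by both parts cannot involve $j$, and adding $(j,z)$ to it gives a cut shattered by $\mathcal N$ but by neither part. The count for $\mathcal N$ is thus at least the sum of the counts for the parts, and induction applies.

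Let $\mathcal N_y(\theta)=\{a\in\mathcal B:u_a\ge\max_{\mathcal B}u-y\}$. Fix a cut, and put $J'=\{j\in J:\delta_j>2t\}$ and $d=|J'|$. Fix the prices outside $J'$. Let $F\subset\mathbb R^d$ be the closed set of the remaining prices at which $\mathcal N_y(\theta)$ shatters the cut.

Take $\theta,\theta'\in F$. Choose $a'\in\mathcal N_y(\theta')$ above the threshold in the coordinates of $J'$ where $\theta'_j>\theta_j$, and below it in the others. Choose $a\in\mathcal N_y(\theta)$ with the opposite pattern. Then

$$
\|\theta'-\theta\|_1\le(\theta'-\theta)\cdot(a'-a)\le2y.
$$

The second inequality is the sum of $u_a(\theta)\ge u_{a'}(\theta)-y$ and $u_{a'}(\theta')\ge u_a(\theta')-y$.

So $(F-F)/2$ lies in the $\ell_1$ ball of radius $y$. The Brunn–Minkowski inequality gives $\operatorname{vol}F\le\operatorname{vol}((F-F)/2)\le(2y)^d/d!$. The cut is therefore shattered with probability at most $(2y)^d/(d!\prod_{j\in J'}\delta_j)$, which is also true when $d=0$.

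Since $Z_{\mathcal B}(t)=\int_0^\infty|\mathcal N_{tx}|e^{-x}dx$, each cut contributes at most $\prod_{j\in J'}(2t/\delta_j)=\prod_{j\in J}q_j(2t)$ to the mean. A shattered cut has at most $s$ coordinates $j\ge1$, each with $z_j=1/2$. If it includes coordinate 0, there are at most $k-1$ choices of $z_0$. Summing over cuts proves the first claim.

For the second, write $Q=Q(2t)$ and use $1/d!\le(e/d)^d\le\binom sd(e/s)^d$. The sum over $J$ is at most

$$
\sum_{d\le s}Q^d/d!\le(1+eQ/s)^s\le(1+Q/s)^{es}.
$$

The whole bound is thus at most $\exp(e\,h_k(2t))\le\exp(6h_k(t))$. ∎

### A.2 Selection at one price

Put $\epsilon=\sigma+b$.

**Lemma A.2** *Fix $\theta$ and a finite initial segment $\mathcal B$ of the list. Let $o$ maximize $u_a$ over $\mathcal B$, and set $\Delta_a=u_o-u_a$ for all $a\in\mathcal A$.*

*(i) For every $t>0$, $\ E_0\Delta_{\hat a}\le16\epsilon+4\sigma^2/t+2t\log Z_{\mathcal B}(t)$.*

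*(ii) For $t=56\epsilon$, $\ E_0\Delta_{\hat a}\le6t\sum_{a\in\mathcal A\setminus\{o\}}e^{-\Delta_a/t}$.*

*Proof.* Let $\tilde u_a$ be the common mean of $x_a$ and $y_a$. By the definition of $b$, both $|\tilde u_a-u_a|$ and $|(\tilde u_a-\tilde u_{a'})-(u_a-u_{a'})|$ are at most $b$. Put $\xi_a=x_a-\tilde u_a$ and $\zeta_a=y_a-\tilde u_a$. By assumption 2, each of $\xi_a$, $\zeta_a$, and $\xi_a-\xi_{a'}$ is sub-Gaussian with variance proxy $\sigma^2$.

Let $f$ be the finalist from the bin containing $x_o$. Then $f\in\mathcal B$ and $|x_f-x_o|\le\sigma$.

(i) We have $0\le\Delta_f\le\epsilon+\xi_f-\xi_o$. Hence

$$
\Delta_f\le2\epsilon+\max_{a\in\mathcal B}\{2(\xi_a-\xi_o)-\Delta_a\}.
$$

Bounding the maximum by $t\log\sum\exp(\cdot/t)$ and applying Jensen's inequality gives

$$
E_0\Delta_f\le2\epsilon+2\sigma^2/t+t\log Z_{\mathcal B}(t). \tag{4}
$$

Let $T=\tilde u_f-|\xi_f|$ and $T'=T-2|\zeta_f|$. Since $\phi_{\hat a}\ge\phi_f\ge T'$, we have $|x_{\hat a}-y_{\hat a}|\le y_{\hat a}-T'$. The triangle inequality then gives $|x_{\hat a}-T|\le2(y_{\hat a}-T)+6|\zeta_f|$. Rearranging,

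$$
T-\tilde u_{\hat a}\le3|\zeta_f|+\sum_{a\text{ finalist}}\big(\zeta_a-\tfrac12|x_a-T|\big)_+.
$$

Condition on $I_1$, which fixes $f$, $T$, the $x_a$, and the finalists. From $z_+\le e^{z-1}$ we get $E_0(\zeta_a-z)_+\le\sigma e^{-z/\sigma}$. Each bin has at most one finalist, so the sum has mean at most $\sigma(1+2\sum_{j\ge0}e^{-j/2})\le7\sigma$. Thus $E_0[T-\tilde u_{\hat a}]\le10\sigma$.

Next, $|\xi_f|\le\sigma+|\xi_o|+|\tilde u_o-\tilde u_f|$, so

$$
\tilde u_o-T\le2(\Delta_f+b)+\sigma+|\xi_o|.
$$

Together these bounds give $E_0\Delta_{\hat a}\le2E_0\Delta_f+12\sigma+3b$. Substituting (4) proves (i).

(ii) Put $d_a=\max\{|x_a-u_a|,|y_a-u_a|\}$ and $\rho_a=\sigma+d_a+d_o$. Then $\Delta_f\le\rho_f$. Since $|\phi_a-u_a|\le3d_a$, we also have $\Delta_{\hat a}\le\Delta_f+3d_f+3d_{\hat a}$.

Suppose $\hat a\ne o$, and let $a$ be a member of $\{f,\hat a\}\setminus\{o\}$ with the largest $d_a$. The preceding inequalities show that $\Delta_{\hat a}\le7\rho_a$ and $\Delta_a\le7\rho_a$. Using $7\rho_a\le te^{7\rho_a/t}$, we conclude that in every case

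$$
\Delta_{\hat a}\le t\sum_{a\ne o}e^{14\rho_a/t}e^{-\Delta_a/t}.
$$

For $t=56\epsilon$,

$$
\frac{14\rho_a}{t}\le\frac12+\frac{|\xi_a|+|\zeta_a|+|\xi_o|+|\zeta_o|}{4\sigma}.
$$

Each of the four errors satisfies $E_0e^{|\cdot|/\sigma}\le2e^{1/2}$. By convexity, $E_0e^{14\rho_a/t}\le2e<6$. ∎

### A.3 Proof for Theorem 5.1

For (3), apply Lemma A.2(i) to the segment ending at $a$. Use $Z_{\mathcal B}\le\operatorname{pos}(a)$, take the infimum over $t$, and average over the training fold.

For (2), fix $k$, write $h=h_k$, and let $\mathcal L(\theta)=\max_{\mathcal A_k}u-E_0u_{\hat a}$. We show that

$$
\int\mathcal L_+\,d\nu\le C\,r_k(\sigma)+C\,\epsilon\min\{1,h(\epsilon)\}. \tag{5}
$$

Since $\epsilon\le2\max\{\sigma,b\}$ and $\sigma\min\{1,h(\sigma)\}\le r_k(\sigma)$,

$$
\epsilon\min\{1,h(\epsilon)\}\le4r_k(\sigma)+4b\min\{1,h(b)\}.
$$

So (2) follows from (5) by averaging over the training fold.

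*Case 1: $h(56\epsilon)>1/6$.* Then $h(\epsilon)>1/336$, so $\epsilon\le336\,\epsilon\min\{1,h(\epsilon)\}$. Lemmas A.1 and A.2(i), with Jensen's inequality, give for every $t>0$

$$
\int\mathcal L_+\,d\nu\le16\epsilon+4\sigma^2/t+12\,t\,h(t).
$$

If $h(\sigma)\le1$, take $t=\sigma$, which yields at most $32\epsilon$. Otherwise, by continuity, some $t<\sigma$ solves $t\,h(t)=\sigma^2/t$. This yields at most $16\epsilon+16r_k(\sigma)$.

*Case 2: $h(56\epsilon)\le1/6$.* Set $t=56\epsilon$ and omit it from the notation $Z$. Because $16\epsilon+4\sigma^2/t\le t$, Lemma A.2(i) gives, for every $i$,

$$
\max_{\mathcal A_i}u-E_0u_{\hat a}\le t(1+2\log Z_{\mathcal A_i}). \tag{6}
$$

Let $\Phi=\sum_{a\notin\mathcal A_k}\exp\{(u_a-\max_{\mathcal A_k}u)/t\}$. Use Lemma A.2(ii) when $\Phi\le1$, and (6) with $i=k$ otherwise. This gives

$$
\mathcal L_+\le6t(Z_{\mathcal A_k}-1)+6t\min\{1,\Phi\}\,1\{\mathcal L>0\}. \tag{7}
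$$

By Lemma A.1, $\int(Z_{\mathcal A_k}-1)\,d\nu\le e^{6h(t)}-1\le12h(t)$. If $k=K$, then $\Phi=0$. Assume therefore that $k<K$. The condition $h(t)\le1/6$ then forces $Q(t)\le1$, $\delta_0>t$, and $kt/\delta_0\le2h(t)$.

Let $Z_{(i)}$ be the value of $Z$ for the options of complexity exactly $i$. It does not depend on $\theta_0$, and by Lemma A.1 its mean is at most $e^{2Q(t)}\le e^2$. Hence $\Psi=\sum_iZ_{(i)}/i^2$ is at least 1 and has mean at most 13. Both $Z_{(i)}$ and $Z_{\mathcal A_i}$ are at most $i^2\Psi$.

Fix the measurement prices and vary $\theta_0$. For $i>k$, let $d_i(\theta_0)=\max_{a_0=i}u_a-\max_{\mathcal A_k}u$, so that $\Phi=\sum_{i>k}Z_{(i)}e^{d_i/t}$. Suppose $\mathcal L>0$ at $\theta_0=\lambda$. Then (6) implies

$$
d_i(\lambda)\le t\big(1+2\log(i^2\Psi)\big).
$$

Raising $\theta_0$ by $z\ge0$ lowers $d_i$ by at least $(i-k)z$. Using $i\le k2^{i-k}$ and putting $A=64ek^6\Psi^3$, we obtain

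$$
\Phi(\lambda+z)\le\sum_{i>k}e\,(i^2\Psi)^3e^{-(i-k)z/t}\le\sum_{j\ge1}\big(Ae^{-z/t}\big)^j.
$$

Thus $\min\{1,\Phi(\lambda+z)\}\le\min\{1,2Ae^{-z/t}\}$, whose integral over $z\ge0$ is $t(1+\log2A)$. Let $\lambda$ decrease to the infimum of the set where $\mathcal L>0$. By monotone convergence,

$$
\int\min\{1,\Phi\}\,1\{\mathcal L>0\}\,d\theta_0\le t(1+\log2A).
$$

This is trivial if that set is empty.

The density of $\theta_0$ is at most $1/\delta_0$, and $\int\log\Psi\,d\nu\le\log13$. The corresponding integral against $\nu$ is therefore at most $C(1+\log k)t/\delta_0\le Ch(t)$. By (7),

$$
\int\mathcal L_+\,d\nu\le C\,t\,h(t)\le C\epsilon\,h(\epsilon).
$$

Since $h(\epsilon)\le1$ in this case, (5) follows. ∎

### A.4 Proof for Theorem 5.2

Fix $t\in(0,n^{-1/2}]$. Put $\kappa=1/40$ and $H=\min\{1/(nt^2),1/t\}\ge1$. It suffices to show that

$$
R_n(\nu)\ge c\,t\min\{h_K(t),H\}, \tag{8}
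$$

and then take the supremum over $t$. We use a product of testing problems, following the method of Assouad (1983).

**Test cells.** Call positive integers $(B,L)$ *admissible* if $B\log_2(L+1)\le H$. The pair $(1,1)$ is admissible, and lowering either entry by one at most halves $B\log_2(L+1)$. So any pair $(B_0,L_0)$ can be lowered to an admissible pair with

$$
B\log_2(L+1)\ge\min\{B_0\log_2(L_0+1),\ H/2\}. \tag{9}
$$

For an admissible pair, set

$$
\mu=\frac1{4B},\qquad g=\kappa t\log_2(L+1),\qquad\gamma=32Bg\le0.8.
$$

Let $Y(0)=0$ for everyone. The population contains $B$ test cells of mass $\mu$ each. A person in such a cell has independent fair signs $\chi_1,\dots,\chi_L$, and we put $\chi_0=-1$. In cell $i$, $Y(1)\in\{-1,1\}$ has conditional mean $\gamma\chi_{\omega_i}$. The unknown *labels* $\omega_i$ are drawn independently and uniformly from $\{0,\dots,L\}$. Covariates, and the rest of the population, will be defined without reference to $\omega$ or the realized price.

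Let $d_i(\pi,\ell)$ be the probability within test cell $i$ that $\pi(X)\ne1\{\chi_\ell=1\}$. That cell's contribution to $W(\pi)$ is

$$
\mu\gamma\big[P(\chi_{\omega_i}=1)-d_i(\pi,\omega_i)\big].
$$

Say that $\pi$ *misses* cell $i$ if $d_i(\pi,\omega_i)\ge1/4$. A miss puts the contribution at least $\mu\gamma/4=2g$ below its ideal value $\mu\gamma P(\chi_{\omega_i}=1)$.

**Lemma A.3** *Fix $\theta$, a cell $i$, and $G\subseteq\{0,\dots,L\}$ with $|G|\ge1+L/2$. For any procedure, the probability that $\omega_i\in G$ and $\hat\pi$ misses cell $i$ is at least $1/13$.*

*Proof.* Condition on the other labels. Enlarge the sample to include each person's cell, latent variables, and $Y(1)$. Let $P_\ell$ be its law when $\omega_i=\ell$, and $P_*$ its law when $Y(1)$ is a fair sign in cell $i$. Then

$$
E_*\big[(dP_\ell/dP_*)^2\big]=(1+\mu\gamma^2)^n\le(L+1)^{1/4}\le|G|^{1/2},
$$

because $n\mu\gamma^2=256nBg^2\le0.16\log_2(L+1)\le\frac14\log(L+1)$.

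For $\ell\ne\ell'$, the signs $\chi_\ell$ and $\chi_{\ell'}$ disagree with probability $1/2$. The events $F_\ell=\{d_i(\hat\pi,\ell)<1/4\}$ are therefore disjoint. Applying Cauchy–Schwarz twice,

$$
\sum_{\ell\in G}P_\ell(F_\ell)\le|G|^{1/4}\sum_{\ell\in G}P_*(F_\ell)^{1/2}\le|G|^{3/4}.
$$

Since $|G|\ge2$, the required probability is at least $(|G|-|G|^{3/4})/(L+1)\ge(1-2^{-1/4})/2>1/13$. ∎

In each problem we define sets $G_i(\theta)$ of *cheap* labels. We show that regret is at least $g$ times the number of missed cells with $\omega_i\in G_i$. Lemma A.3 then yields

$$
R_n(\nu)\ge\frac g{13}\sum_{i=1}^B\nu\big(|G_i|\ge1+L/2\big). \tag{10}
$$

**Problem (i).** Choose $BL$ disjoint nonempty groups of covariates, indexed by $(i,\ell)$ with $1\le i\le B$ and $1\le\ell\le L$. The groups with first index $i$ form block $i$. Covariates equal zero unless specified below.

- In test cell $i$, each covariate of group $(i,\ell)$ equals $1\{\chi_\ell=1\}$.
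- There are $B$ reward cells of mass $\mu$, where $Y(1)=1$. In reward cell $i$, covariate $j$ of block $i$ equals $1\{V\le\underline\theta_j/\mu\}$, with $V$ uniform on $[0,1]$. We will have $B\le s$, so $\underline\theta_j\le\mu$.
- The remaining half of the population has $X=0$ and $Y(1)=-1$.

Ignore the common charge $\theta_0$. A rule with $\pi(0)=1$ has nonpositive welfare, and replacing it by the empty plan that treats nobody does no harm. We may thus assume $\hat\pi(0)=0$.

Let $S_i$ be the measured covariates in block $i$. Reward cell $i$ contributes at most $\sum_{j\in S_i}\underline\theta_j$. The net utility from block $i$ is therefore at most its test-cell contribution minus $\sum_{j\in S_i}(\theta_j-\underline\theta_j)$. The test-cell contribution is at most $\mu\gamma/2$. It is nonpositive unless $\omega_i\ge1$ and $S_i$ meets group $(i,\omega_i)$.

The best net utility from block $i$ is consequently zero if $\omega_i=0$, and otherwise equals

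$$
\Big(\mu\gamma/2-\min_{j\in\text{group }(i,\omega_i)}(\theta_j-\underline\theta_j)\Big)_+.
$$

A categorical rule with at most one covariate per block attains all these values at once. So regret is at least a sum of nonnegative block regrets.

Let $G_i$ contain 0 and each $\ell$ whose group has a covariate with $\theta_j-\underline\theta_j\le\kappa t$. If $\omega_i\in G_i$ and cell $i$ is missed, the block regret is at least $2g-\kappa t\ge g$. This proves (10).

It remains to choose the groups. Covariate $j$ satisfies $\theta_j-\underline\theta_j\le\kappa t$ with probability $q_j(\kappa t)$, independently of the others. Put $Q'=Q(\kappa t)\ge\kappa Q(t)$.

If $Q'<2$, take $B=L=1$ and put all covariates in one group. Both labels are cheap with probability at least $1-e^{-Q'}\ge Q'/3\ge\kappa h_1(t)/3$. Then (10) gives (8).

If $Q'\ge2$, greedily form $N=\lfloor Q'/2\rfloor\ge Q'/4$ disjoint groups, each with $\sum q_j(\kappa t)\in[1,2)$. Put $B_0=\min\{s,N\}$ and $L_0=\lfloor N/B_0\rfloor$. Considering $N\le s$ and $N>s$ separately,

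$$
B_0\log_2(L_0+1)\ge\tfrac12s\log(1+N/s)\ge\kappa h_1(t)/8.
$$

Lower this pair as in (9) and use $BL$ of the groups. Each label fails to be cheap with probability at most $1/e$. By Markov's inequality, $\nu(|G_i|\ge1+L/2)\ge1-2/e$. Now (9) and (10) give (8).

**Problem (ii).** Take $B=1$ and $N=K-1$. Define $w_1=0$ and

$$
w_{k+1}-w_k=\underline\theta_0+\delta_0\,\frac{N-k+1/2}{N},\qquad k=1,\dots,N.
$$

Then $0\le w_k\le1/4$. Outside the test cell, let $Y(1)=1$ and $X^{(k)}=1\{V\le4w_k/3\}$, so that this part of the population contributes $w_k$ to the welfare of rule $k$. Give level $k$ the label $\ell(k)=k\bmod(L+1)$. In the test cell, let $X^{(k)}=1\{\chi_{\ell(k)}=1\}$.

Call a label cheap if some level with that label is within $\kappa t$ of maximizing $w_k-\theta_0k$. If $\omega_1$ is cheap and the cell is missed, regret is at least $2g-\kappa t\ge g$. So (10) holds. Put $y=Nq_0(\kappa t)\ge\kappa Nq_0(t)$.

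If $y<1$, then $\kappa t<\delta_0/N$, and we take $L=1$. With probability $y$, the price is within $\kappa t/2$ of some increment $w_{k+1}-w_k$. On that event $k$ or $k+1$ is a maximizer and both labels are cheap. Since $y\ge\kappa h_K(t)$, (10) gives (8).

If $y\ge1$, consider any $1\le L\le L_0=\lfloor\sqrt y\rfloor$. Some increment $w_{k+1}-w_k$ is within $\delta_0/(2N)$ of $\theta_0$, and then $k$ or $k+1$ is a maximizer. Take $L+1$ consecutive levels containing both. Each increment between them is within $L\delta_0/N$ of $\theta_0$. Each of these levels is therefore within $L^2\delta_0/N\le\kappa t$ of the maximum, so every label is cheap at every price. Finally,

$$
\log_2(1+L_0)\ge\tfrac13\log(1+y)\ge\kappa h_K(t)/3.
$$

Lowering $(1,L_0)$ as in (9) and applying (10) gives (8). ∎

### A.5 Proofs for Corollaries 2 and 3

On $\mathcal P_0$, the choices $\hat m=0$ and $\hat e=1/2$ give $|\hat\Gamma|\le2$, $b=0$, and $\sigma^2\le20/n$. Hence $r_1(\sigma)\le20\,r_1(n^{-1/2})$. Regret never exceeds $9/4$.

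*Corollary 2.* The oracle term of (2) vanishes, so Theorems 5.1 and 5.2 give the first claim. Let $s=p\le n$. At a single price, $h_1=p\log2$ and $r_1(n^{-1/2})\asymp\sqrt{p/n}$. On the stated box, $h_1(t)\asymp\min\{p,p^2t\}$, so

$$
r_1(n^{-1/2})\asymp\sup_{t\le n^{-1/2}}\min\{pt,\ p^2t^2,\ 1/(nt)\}.
$$

The supremum is attained at $t=\min\{n^{-1/2},(np^2)^{-1/3}\}$, where $pt\le1$. Its value is $\min\{p^2/n,(p/n)^{2/3}\}$. ∎

*Corollary 3.* Use empirical welfare maximizers as candidates. Kitagawa and Tetenov (2018, Theorem 2.1) show that, with outcomes in $[-1,1]$ and propensity $1/2$, their expected estimation error on a class of VC dimension $d$ is at most $C\sqrt{d/|I_0|}$. Here $d\le s+1$. Evaluating the oracle term of (2) at the optimal plan for each price gives

$$
R_n(\nu)\le C\big(\sqrt{s/n}+r_1(n^{-1/2})\big).
$$

Theorem 5.2(i) shows that the second term, capped at 1, is necessary. For the first, use the construction for problem (i) with $B=s$, $L=1$, and $t=t_0:=1/\sqrt{sn}$. This pair is admissible because $H=s$. Let block $i$ consist of covariate $i$ alone, and now set $X^{(i)}=2$ throughout reward cell $i$.

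As before, we may assume $\hat\pi(0)=0$. Since $\theta_i\le\mu$, the contribution of reward cell $i$, net of block $i$'s measurement cost, is at most $\mu-\theta_i$. The linear rule $1\{\sum_{i\le s}(1+\omega_i)x^{(i)}>1\}$ attains this bound and the ideal test-cell contribution in every block. Each miss thus costs at least $2g$. Lemma A.3 with $G=\{0,1\}$ gives $R_n(\nu)\ge2gs/13\ge c\sqrt{s/n}$.

It remains to evaluate $r_1$. Put $\lambda=\log(1+Q(t_0)/s)$. For $t\ge t_0$ we have $1/(nt)\le\sqrt{s/n}$. For $t\le t_0$,

$$
\min\{t\,h_1(t),\ 1/(nt)\}\le\sqrt{h_1(t)/n}\le\sqrt{s\lambda/n}.
$$

Conversely, if $\lambda\ge1$, take $t=t_0/\sqrt\lambda$. Then $h_1(t)\ge s(\lambda-\frac12\log\lambda)\ge s\lambda/2$, and so $r_1(n^{-1/2})\ge\frac12\sqrt{s\lambda/n}$. Hence

$$
\sqrt{s/n}+r_1(n^{-1/2})\asymp\sqrt{s\max\{1,\lambda\}/n},
$$

which, capped at 1, is the stated rate. ∎
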